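# Stagnation of GMRES at bounded condition number for the preconditioned Costabel FEM-BEM coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Le and Cools preconditioned the Costabel coupling for the time-harmonic Maxwell equations with the single layer operator and bounded the spectral condition number uniformly in the mesh size. We show that neither this number nor the stability constants behind it control GMRES. Fix a Lipschitz polyhedron, a frequency that is not an interior resonance, and quasi-uniform meshes with a stable Buffa–Christiansen discretization. For every large even $m$, we construct a medium of $2m$ homogeneous balls in vacuum, with relative coefficients between $1$ and $Cm^{12}$, that has the following properties on all sufficiently fine meshes. The preconditioned matrix and its inverse are bounded in the trace norm independently of $m$. In every inner product, some right-hand side makes GMRES stagnate completely for $m/2-1$ steps. After $m-1$ steps from a zero initial guess, the relative error is at least $c$ for an incident field of exterior dipoles, and at least $cm^{-5/2}$ for a plane wave fixed in advance. With an imaginary wave number in the preconditioner, weighted GMRES converges for the same media at a rate independent of $m$.

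## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron with boundary $\Gamma$ and connected exterior. The exterior is vacuum, with constants $\mu_0$ and $\varepsilon_0$. The relative permeability $\mu$ and permittivity $\varepsilon$ in $\Omega$ are real, scalar, piecewise Lipschitz and uniformly positive. At a fixed angular frequency $\omega$, with $\kappa:=\omega\sqrt{\mu_0\varepsilon_0}$, the total electric field satisfies

$$\operatorname{curl}\mu^{-1}\operatorname{curl}E-\kappa^2\varepsilon E=0 \tag{1}$$

away from the sources of the incident field $E^{\rm inc}$, and $E-E^{\rm inc}$ is radiating.

Nguyen, Le and Cools [1] eliminate the interior unknowns from the Costabel coupling [2] for this problem. They precondition the remaining matrix $\mathbb B_{\rm R}$ with a block-diagonal matrix $\mathbb P$ built from the Maxwell single layer operator. Away from resonances, operator preconditioning [3] then bounds the spectral condition number of $\mathbb P\mathbb B_{\rm R}$ uniformly in the mesh size $h$. In their experiments this number tracks the GMRES iteration count, and they point out that no theorem connects the two in this setting.

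For arbitrary matrices there is no such connection [4, 5, 6], but those examples do not come from a scattering problem. For operator-preconditioned systems, convergence estimates are known under hypotheses on the numerical range [7] and for compact perturbations [8]. The most recent ones [9] are mesh-independent and cover weakly T-coercive problems, including the electric field integral equation. Besides stability constants, they involve the approximation numbers of a compact operator. Known obstructions to GMRES bounds for differential equations include the use of the Euclidean norm [10] and very small eigenvalues caused by trapping [11]. Neither concerns a system that is well conditioned in the norm being minimized.

In this work, we show that no iteration bound in terms of stability constants exists for the method of [1], even for a fixed domain and frequency. We assume that the frequency is not an interior resonance of vacuum and that the meshes have the stability and approximation properties used in [1]. For every large even $m$, Theorem 5.1 provides a medium with $2m$ inclusions and contrast at most $Cm^{12}$. On fine meshes, $\mathbb P\mathbb B_{\rm R}$ and its inverse are bounded in the trace norm independently of $m$, yet $m$ eigenvalues are almost equally spaced on a circle around the origin. This has three consequences, with constants that may depend on a plane wave fixed in advance:

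- In every inner product, the worst-case iteration count is at least $m/2$.
- An incident field of exterior dipoles needs at least $m$ iterations to reach a fixed accuracy.
- For the plane wave, reaching a small relative error $\epsilon$ takes at least $c\epsilon^{-2/5}$ iterations on one of these media.

The media are not intrinsically hard. With an imaginary wave number in the preconditioner, $O(\log(1/\epsilon))$ steps of weighted GMRES suffice for all of them (Theorem 5.2). Thus preconditioners that are interchangeable for the condition number [1, Rem. 4.1] can differ by an arbitrarily large factor in the iteration count.

The construction uses the indefiniteness of the single layer operator. Near a face of $\Gamma$, its quadratic form is essentially positive on magnetic dipoles and negative on electric ones. A closely spaced pair of dipoles, one of each kind, therefore produces nonreal eigenvalues, although the medium is lossless. We tune $m$ such pairs and realize each dipole by a small ball near a Mie resonance. That such particles act as point dipoles is well known [12, 13]; we prove the quantitative version we need.

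Section 2 collects notation and identities. Section 3 constructs the medium, and Section 4 studies the preconditioned operator. Section 5 passes to the discrete system and proves the two theorems. Section 6 concludes.

## 2. Preliminaries

Let $\mathbf Y:=\mathbf H^{-1/2}_\times(\operatorname{div}_\Gamma,\Gamma)$. This space is self-dual under the antisymmetric pairing $\langle\zeta,\eta\rangle=\int_\Gamma(\zeta\times\mathbf n)\cdot\eta$. All forms are bilinear. We write $\gamma u:=u\times\mathbf n$ and $\gamma'u:=\gamma\operatorname{curl}u$, and call $u$ a *vacuum solution* if $\operatorname{curl}\operatorname{curl}u=\kappa^2u$. With $G(x):=e^{i\kappa|x|}/(4\pi|x|)$, set

$$\mathrm{SL}\,\zeta:=(I+\kappa^{-2}\nabla\operatorname{div})\int_\Gamma G(\cdot-y)\zeta(y)\,ds_y,\qquad \mathrm{DL}\,\zeta:=\operatorname{curl}\int_\Gamma G(\cdot-y)\zeta(y)\,ds_y .$$

Let $V$ and $K$ be the averaged traces of SL and DL. The forms $\langle V\zeta,\eta\rangle$ and $\langle K\zeta,\eta\rangle$ are symmetric. The Calderón identities [14] give

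$$K^2+\kappa^2V^2=\tfrac14,\qquad KV=-VK, \tag{2}$$

and, for vacuum solutions $u$ in $\Omega$ and radiating vacuum solutions $v$ outside $\Omega$,

$$(\tfrac12-K)\gamma u=V\gamma'u,\qquad(\tfrac12+K)\gamma v=-V\gamma'v. \tag{3}$$

For a medium $(\varepsilon,\mu)$, put $a(u,v):=\int_\Omega\mu^{-1}\operatorname{curl}u\cdot\operatorname{curl}v-\kappa^2\varepsilon\,u\cdot v$. The medium is *nonresonant* if $a$ is nondegenerate on $\mathbf H_0(\operatorname{curl},\Omega)$. In that case, let $\mathcal E\zeta$ be the solution of (1) in $\Omega$ with trace $\zeta$, and define the Steklov–Poincaré operator by $\langle S\zeta,\eta\rangle:=a(\mathcal E\zeta,\mathcal E\eta)$. On forms and operators, the subscript $0$ refers to vacuum.

**Assumption 1.** Vacuum in $\Omega$ is nonresonant.

Then $V$ is an isomorphism [14], and $VS_0=\frac12-K$ by (3). The coupling of [1] and its preconditioned version are the operators

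$$B:=\begin{pmatrix}\mu_0^{-1}(S+\kappa^2V)&K-\frac12\\K+\frac12&\mu_0V\end{pmatrix},\qquad A:=\begin{pmatrix}V&0\\0&V\end{pmatrix}B$$

acting on $(\tau,\lambda)\in\mathbf Y^2$. The operator $B_0$ is an isomorphism [1, Prop. 3.1, Thm. 3.2]. If $E^{\rm inc}$ is a vacuum solution near $\overline\Omega$, the preconditioned right-hand side is $b=A_0(\gamma E^{\rm inc},0)$.

Set $T:=V(S-S_0)$. By (2), $B_0(\mu_0Vg,(K-\frac12)g)=(g,0)$ for all $g$, so

$$A_0^{-1}A=\begin{pmatrix}I+T&0\\ \mu_0^{-1}(K-\frac12)V^{-1}T&I\end{pmatrix}. \tag{4}$$

In the unknowns $(\tau,V\lambda)$, the same identities give

$$A=\mathsf a(K)+\mu_0^{-1}\mathsf e\otimes T,\qquad \mathsf a(k):=\begin{pmatrix}\mu_0^{-1}(\frac34-k-k^2)&-(\frac12+k)\\ \kappa^{-2}(\frac14-k^2)(\frac12+k)&\mu_0\kappa^{-2}(\frac14-k^2)\end{pmatrix},\qquad \mathsf e:=\begin{pmatrix}1&0\\0&0\end{pmatrix}. \tag{5}$$

The form of $B$ is symmetric, and its imaginary part comes only from $\operatorname{Im}G(x)=\frac{\kappa}{16\pi^2}\int_{\mathbb S^2}e^{i\kappa\hat x\cdot x}\,d\hat x$. Write $\hat\zeta(\hat x)$ for the component of $\int_\Gamma e^{-i\kappa\hat x\cdot y}\zeta(y)\,ds_y$ orthogonal to $\hat x$. Inserting the formula for $\operatorname{Im}G$ yields

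$$\operatorname{Im}\langle B(\tau,\lambda),(\bar\tau,\bar\lambda)\rangle=-\frac{\kappa}{16\pi^2\mu_0}\int_{\mathbb S^2}|\kappa\hat\tau+i\mu_0\,\hat x\times\hat\lambda|^2\,d\hat x\le0. \tag{6}$$

The discretization is that of [1], with exact integration. On quasi-uniform tetrahedral meshes, $\mathbf X_h$ is the lowest-order Nédélec space, $\mathbf Y_h:=\gamma\mathbf X_h$, and $\mathbf Z_h$ is the Buffa–Christiansen space. The matrix $\mathbb B_{\rm R}$ is obtained from $B$ by replacing $\mathcal E$ with its Galerkin counterpart $\mathcal E_h$. The preconditioner is $\mathbb P=\mathbb D^{-1}\mathbb V\mathbb D^{-\top}$, where $\mathbb V$ represents $\operatorname{diag}(V,V)$ on $\mathbf Z_h^2$ and $\mathbb D$ represents the pairing of $\mathbf Y_h^2$ with $\mathbf Z_h^2$. We record the properties on which [1, Thm. 4.1] rests; see [15] for their verification.

**Assumption 2.** The spaces $\mathbf Z_h$ are asymptotically dense in $\mathbf Y$. For small $h$, the pairing on $\mathbf Y_h\times\mathbf Z_h$ and the form of $V$ on $\mathbf Z_h\times\mathbf Z_h$ are uniformly inf-sup stable.

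Let $A_h$ be the operator on $\mathbf Y_h^2$ represented by $\mathbb P\mathbb B_{\rm R}$, and let $b_h$ be the preconditioned right-hand side. Norms are those of $\mathbf Y$ or $\mathbf Y^2$ unless stated otherwise. Up to an overall sign, each block of $\mathbb P$ acts as $\pi_h^YV\pi_h^Z$, where $\pi_h^Y$ and $\pi_h^Z$ are the projections onto $\mathbf Y_h$ and $\mathbf Z_h$ defined by the pairing. This sign affects none of our statements, and we take it positive. Both projections converge strongly to the identity. By [1, Thm. 3.4] for vacuum, $A_{0,h}$ and $A_{0,h}^{-1}$ are uniformly bounded for small $h$.

Below, $N$ is a large fixed number and $m\ge m_0(N)$ is even. Constants $c,C>0$ may depend on $\Omega$, $\kappa$, $\mu_0$, the mesh family, a fixed incident field and $N$, but not on $m$ or $h$. Constants written $C_0$ are also independent of $N$.

## 3. Construction of the medium

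### 3.1. Dipoles near a face

Place the origin at an interior point of a face. Choose coordinates and $r_0>0$ so that $\Omega$ coincides with $\{x_3>0\}$ in the ball $\{|x|<r_0\}$, and let $\sigma$ be the reflection in the plane $x_3=0$.

Let $|x|<r_0/4$ and $x_3>0$, and put $\nu_x:=(32\pi x_3^3)^{1/2}$. For a real unit vector $\mathbf p$, the magnetic and electric dipoles at $x$ are the functionals

$$f(u)=\nu_x\,\mathbf p\cdot\operatorname{curl}u(x)\qquad\text{and}\qquad f(u)=\nu_x\kappa\,\mathbf p\cdot u(x).$$

With $\mathsf F:=\nabla\nabla G+\kappa^2GI$, the radiating solutions of $\operatorname{curl}\operatorname{curl}U_f-\kappa^2U_f=f$ are, respectively,

$$U_f=\nu_x\nabla G(\cdot-x)\times\mathbf p\qquad\text{and}\qquad U_f=\nu_x\kappa^{-1}\mathsf F(\cdot-x)\mathbf p .$$

The mirror image $U_f^*:=\sigma U_f\circ\sigma$ is the field of a dipole of the same kind at $\sigma x\notin\overline\Omega$. Its direction is $-\sigma\mathbf p$ in the magnetic case and $\sigma\mathbf p$ in the electric case. Define $g_f\in\mathbf Y$ by $\langle g_f,\zeta\rangle:=f(\mathcal E_0\zeta)$.

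**Lemma 3.1.** *We have $Vg_f=\gamma U_f$ and*

$$\|\gamma(U_f-U_f^*)\|+\|K\gamma U_f\|\le C_0\nu_x,\qquad|\langle g_f,K\zeta\rangle|\le C_0\nu_x\|\zeta\|\quad\forall\zeta\in\mathbf Y .$$

*Moreover, $\mathcal E_0K\zeta$ and its curl extend continuously to the face near the origin.*

*Proof.* Since $\mathcal E_0V\eta=\mathrm{SL}\,\eta$ in $\Omega$,

$$\langle\eta,Vg_f\rangle=\langle g_f,V\eta\rangle=f(\mathrm{SL}\,\eta)=\int_\Gamma U_f\cdot\eta=\langle\eta,\gamma U_f\rangle .$$

This proves the first claim. Applying (3) to $U_f^*$ inside and to $U_f$ outside $\Omega$ gives

$$2K\gamma U_f=-V\gamma'(U_f+U_f^*)-(\tfrac12-K)\gamma(U_f-U_f^*).$$

The tangential parts of $\operatorname{curl}(U_f+U_f^*)$ and $U_f-U_f^*$ vanish on the plane $x_3=0$. Their traces are therefore unchanged if we multiply these fields by a smooth function that vanishes in the ball of radius $r_0/2$ and equals $1$ outside the ball of radius $r_0$. Hence, after division by $\nu_x$, both traces are bounded and uniformly continuous $\mathbf Y$-valued functions of $x$. The remaining claims follow from

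$$f(\mathcal E_0K\zeta)=\langle g_f,K\zeta\rangle=-\langle Kg_f,\zeta\rangle=\langle V^{-1}K\gamma U_f,\zeta\rangle.\qquad\square$$

We now choose the target eigenvalues. The matrix $\mathsf a(0)+t\,\mathsf e$ has the eigenvalue $z$, with $|z|=N$, exactly when

$$t=t(z):=z-\frac{3}{4\mu_0}+\frac1{16\kappa^2z-4\mu_0}.$$

Its other eigenvalue then has modulus at most $C_0$, and the spectral projection for $z$ is within $C_0/N$ of $\mathsf e$. Set

$$z_j:=Ne^{i\pi(2j-1)/m},\qquad w_j=\xi_j+i\beta_j:=\frac1{\mu_0\,t(z_j)},\qquad j=1,\dots,m .$$

Since $m$ is even, $|\operatorname{Im}z_j|\ge 2N/m$. For large $N$ we thus have $c\le|w_j|\le\frac14$ and $|\beta_j|\ge c/m$. Also, $w_{m+1-j}=\overline{w_j}$.

Let $L:=m^{-2}$ and $d_j:=\operatorname{sign}(\beta_j)(8\kappa L^3/|\beta_j|)^{1/2}$, so that $(8\kappa)^{1/2}m^{-3}\le|d_j|\le Cm^{-5/2}$. The $j$-th *pair* consists of

- three magnetic dipoles at $(jm^{-4/3},0,L-d_j/2)$, with directions $e_1,e_2,e_3$ and parameter $\alpha_f:=-1-\xi_j$;
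- three electric dipoles at $(jm^{-4/3},0,L+d_j/2)$, with directions $e_2,-e_1,e_3$ and parameter $\alpha_f:=1+\xi_j$.

The $l$-th magnetic and the $l$-th electric dipole of a pair, in this order, form its $l$-th *channel*. All weights $\nu_x$ are of order $m^{-3}$. Indexing $\mathbb C^{6m}$ by the dipoles, define

$$\Sigma\mathsf c:=\sum_f\mathsf c_f\,\gamma U_f,\qquad\Sigma'\zeta:=(\langle g_f,\zeta\rangle)_f,\qquad\mathsf W:=\Sigma'\Sigma .$$

Let $\mathsf G_{f'f}:=f'(U_f)$ if $f$ and $f'$ have different centers, and $\mathsf G_{f'f}:=0$ otherwise. Finally, let $\mathsf W_*$ and $\mathsf M_*$ be block diagonal with respect to the channels, with blocks

$$\mathsf W_*:\ \begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\mathsf M_*:\ \begin{pmatrix}-\xi_j&\beta_j\\\beta_j&\xi_j\end{pmatrix}\qquad\text{in channels 1 and 2},$$

and blocks $\operatorname{diag}(2,-2)$ and $\operatorname{diag}(1-\xi_j,\xi_j-1)$, respectively, in channel 3. Note that $\|\mathsf M_*^{-1}\|\le C$.

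**Lemma 3.2.** *The following estimates hold:*

$$\|\Sigma\|+\|\Sigma'\|\le C_0,\qquad\|K\Sigma\|+\|\Sigma'K\|\le Cm^{-5/2},$$

$$\|\mathsf W-\mathsf W_*\|+\|\operatorname{diag}(\alpha_f)+\mathsf W-\mathsf G-\mathsf M_*\|\le Cm^{-2}.$$

*Proof.* For a dipole at $x$ and $y\in\Omega$, we have $|y-\sigma x|\ge L/2$ and

$$|U_f^*(y)|+|\operatorname{curl}U_f^*(y)|\le C_0L^{3/2}|y-\sigma x|^{-3}.$$

Thus $U_f^*$ has $\mathbf H(\operatorname{curl},\Omega)$ norm at most $C_0$. Outside the ball of radius $m^{-4/3}/3$ around its pair, its norm is at most $C_0/m$. These balls are disjoint, so $\|\sum\mathsf c_fU_f^*\|_{\mathbf H(\operatorname{curl},\Omega)}\le C_0|\mathsf c|$. By Lemma 3.1 and the Cauchy–Schwarz inequality,

$$\Big\|\Sigma\mathsf c-\sum_f\mathsf c_f\gamma U_f^*\Big\|\le C_0m^{-5/2}|\mathsf c| . \tag{7}$$

This bounds $\Sigma$, and hence also $\Sigma'$, which is the transpose of $V^{-1}\Sigma$. The second estimate follows from Lemma 3.1 and Cauchy–Schwarz as well.

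By (7), $\mathsf W$ differs from the matrix $(f'(U_f^*))$ by $O(m^{-5/2})$ in norm. For dipoles in pairs $j\ne k$, both $f'(U_f^*)$ and $f'(U_f)$ are $O(m^{-2}|j-k|^{-3})$. These entries contribute $O(m^{-2})$ in norm.

For two dipoles with the same center, we use

$$\nu_x^2\,\mathsf F(2x_3e_3)\,\sigma=-\operatorname{diag}(1,1,2)+O(L^2),$$

which gives the diagonal entries of $\mathsf W_*$. For dipoles of different kinds in the same pair, $f'(U_f^*)=O(L)$. If $f$ is magnetic with direction $\mathbf p$ and $f'$ is electric with direction $\mathbf p'$, both in pair $j$, then

$$f(U_{f'})=f'(U_f)=32\pi\big(L^2-\tfrac14d_j^2\big)^{3/2}\kappa\,\mathbf p'\cdot\big(\nabla G(d_je_3)\times\mathbf p\big)=-\beta_j\,\mathbf p'\cdot(e_3\times\mathbf p)+O(L),$$

because $|\beta_j|d_j^2/L^2=8\kappa L$. Collecting these entries proves the last estimate. $\square$

### 3.2. Realization by homogeneous balls

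Let $O$ be a ball of small radius $r$. For $u\in\mathbf H(\operatorname{curl},O)$, let $\tilde u$ be the vacuum solution in $O$ with the same tangential trace. The Helmholtz decomposition and the Friedrichs inequality show that $\|\tilde u\|\le C\|u\|$ in $\mathbf H(\operatorname{curl},O)$, uniformly for small $r$.

Fill the concentric ball of radius $\rho<r$ with $(\varepsilon,\mu)=(n^2,1)$ or with $(\varepsilon,\mu)=(1,n^2)$. The *tuned modes* are the three transverse electric (TE) modes of degree one in the first case, and the three transverse magnetic (TM) modes of degree one in the second. Let $s^O(u,v)$ be the Steklov–Poincaré form of $O$, evaluated at the traces of $u$ and $v$. Let $s_0^O$ be the same form for vacuum, and let $s^O_{\rm dip}$ be the part of $s_0^O$ that belongs to the tuned modes.

**Lemma 3.3.** *Let $c_1>0$, and let $r$ and $\rho/r$ be sufficiently small in terms of $c_1$ and $\kappa$. For every real $\vartheta$ with $|\vartheta|\ge c_1$, there is $n\in[3/(\kappa\rho),4/(\kappa\rho)]$ such that the medium in $O$ is nonresonant and*

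$$|(s^O-s_0^O-\vartheta s^O_{\rm dip})(u,v)|\le C(\rho/r)^{5/2}\|u\|_{\mathbf H(\operatorname{curl},O)}\|v\|_{\mathbf H(\operatorname{curl},O)} .$$

*Proof.* Let $s$ be the radial variable. In a mode of degree $\ell\ge1$, the field $u$ (TE) or $\mu^{-1}\operatorname{curl}u$ (TM) equals $\phi(s)/s$ times a tangential vector harmonic. Put $y:=s\phi'/\phi$. Relative to $L^2(\partial O)$, the form $s^O$ multiplies this mode by $y(r)/r$ (TE) or by $-\kappa^2r/y(r)$ (TM). In vacuum, $y$ equals $y_0(s)=W_\ell(\kappa s)$, where

$$W_\ell(\varrho):=\frac{(\varrho j_\ell(\varrho))'}{j_\ell(\varrho)}=\ell+1-\sum_{k\ge1}\frac{2\varrho^2}{j_{\ell,k}^2-\varrho^2}$$

and $j_{\ell,k}$ are the positive zeros of the spherical Bessel function $j_\ell$. Thus $0\le\ell+1-y_0\le Cr^2\le\frac1{16}$. The ratio of $s^O$ to $s_0^O$ on the mode is $y(r)/y_0(r)$ (TE) or its reciprocal (TM).

Let $\varrho:=n\kappa\rho$. The transmission conditions give $y(\rho+)=W_\ell(\varrho)$ for the polarization of the tuned modes, and $y(\rho+)=W_\ell(\varrho)/n^2$ for the other polarization. In the shell $\rho<s<r$, both $y$ and $y_0$ solve $sy'=y-y^2+\ell(\ell+1)-\kappa^2s^2$. Hence $q:=1/(y-y_0)$ solves

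$$sq'=(2y_0-1)q+1 . \tag{8}$$

On the tuned modes, the ratio is $1+\vartheta$ if $q(r)=1/(y_0(r)\vartheta)$ (TE) or $q(r)=-(1+\vartheta)/(y_0(r)\vartheta)$ (TM). These values are bounded in terms of $c_1$. Solving (8) backwards gives $q(\rho)=-\frac13+O(r^2+(\rho/r)^{5/2})$, so the required value of $y(\rho+)$ is close to $-1$. Since $W_1(\pi)=-1$ and $W_1$ is strictly decreasing near $\pi$, this value is attained at some $\varrho$ close to $\pi$. This defines $n$.

For such $\varrho$, the number $W_\ell(\varrho)$ increases with $\ell$, and $W_2(\pi)=\pi^2/3-2>0$. As $n$ is large, all other modes satisfy $-\frac18\le y(\rho+)\le\ell+1$. Hence either $y\equiv y_0$ or $|q(\rho)|\ge1/(\ell+\frac98)$. In the latter case, (8) implies $s|q|'\ge(2\ell+\frac78)|q|-1$, and so

$$|q(r)|\ge c\,\ell^{-1}(r/\rho)^{2\ell+7/8}.$$

The ratios on these modes are therefore $1+O((\rho/r)^{5/2})$, uniformly in $\ell$. All ratios are finite, so the medium is nonresonant. The estimate follows by expanding $\tilde u$ and $\tilde v$ in modes, which are orthogonal in $\mathbf H(\operatorname{curl},O)$. $\square$

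**Proposition 3.1.** *There is a nonresonant medium that consists of $2m$ disjoint homogeneous balls in vacuum, compactly contained in $\Omega$, with $1\le\varepsilon,\mu\le Cm^{12}$, and there is a matrix $\mathsf M$, such that*

$$\|\mathsf M-\mathsf M_*\|\le Cm^{-2},\qquad\|T+\Sigma\mathsf M^{-1}\Sigma'\|\le Cm^{-9/2}.$$

*Proof.* Surround each of the $2m$ centers by a ball $O$ of radius $r:=\kappa^{1/2}m^{-3}$. These balls have disjoint closures in $\Omega$. For a dipole $f$ at the center of $O$, set $\tilde f(u):=f(\tilde u)$, and let $Fu:=(\tilde f(u))_f$. The mean value property and disjointness give $\|F\|\le Cm^{-3}r^{-3/2}\le Cm^{3/2}$ on $\mathbf H(\operatorname{curl},\Omega)$.

Let $\mathcal G$ be the inverse of $a_0$ on $\mathbf H_0(\operatorname{curl},\Omega)$. Since $\tilde f=f$ on fields that are vacuum solutions in $O$, the symmetry of $\mathcal G$ shows that $\mathcal G\tilde f=U_f-\mathcal E_0\gamma U_f$ outside $O$. Consequently,

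$$F\mathcal GF^\top=\operatorname{diag}(s_f)+\mathsf G-\mathsf W .$$

Here the term $\operatorname{diag}(s_f)$ arises from the vacuum solution in $O$ that has the trace of $U_f$. By rotational symmetry, it is a multiple of the identity at each center. The left-hand side is real, and $|s_f|\le Cm^3$.

Put $\theta_f:=\alpha_f+\operatorname{Re}s_f$, replacing this number by $m^{-2}$ if it vanishes, and define

$$\hat a:=a_0-\sum_f\theta_f^{-1}\tilde f\otimes\tilde f,\qquad\mathsf M:=\operatorname{diag}(\theta_f)-F\mathcal GF^\top .$$

Taking real parts in Lemma 3.2 gives $\|\mathsf M-\mathsf M_*\|\le Cm^{-2}$. Hence $\hat a$ is invertible on $\mathbf H_0(\operatorname{curl},\Omega)$. Its inverse and its lifting operator are

$$\mathcal G+\mathcal GF^\top\mathsf M^{-1}F\mathcal G\qquad\text{and}\qquad\hat{\mathcal E}=\mathcal E_0+\mathcal GF^\top\mathsf M^{-1}\Sigma',$$

with norms at most $Cm^3$ and $Cm^{3/2}$, respectively. Its Steklov–Poincaré form is

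$$\langle\hat S\zeta,\eta\rangle=\hat a(\hat{\mathcal E}\zeta,\mathcal E_0\eta)=\langle S_0\zeta,\eta\rangle-\Sigma'\eta\cdot\mathsf M^{-1}\Sigma'\zeta .$$

Thus $V(\hat S-S_0)=-\Sigma\mathsf M^{-1}\Sigma'$.

Use the material $(n^2,1)$ at magnetic centers and $(1,n^2)$ at electric centers. The three functionals $\tilde f$ at a center vanish on all but the tuned modes. By rotational symmetry, $\sum\tilde f\otimes\tilde f=\varsigma\,s^O_{\rm dip}$ for a real number $\varsigma$. A tuned vacuum mode whose curl (TE) or value (TM) has length one at the center has $\mathbf H(\operatorname{curl},O)$ norm at most $Cr^{3/2}$. Hence $|\varsigma|\ge cm^3$, and $\vartheta:=-\varsigma/\theta_f$ satisfies $|\vartheta|\ge c$.

Apply Lemma 3.3 at each center with this $\vartheta$ and $\rho:=rm^{-3}$. This defines the medium, with $n^2\le Cm^{12}$, and

$$a^\sharp:=a_0+\sum_O(s^O-s_0^O)\qquad\text{satisfies}\qquad\|a^\sharp-\hat a\|\le Cm^{-15/2}.$$

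By a Neumann series, $a^\sharp$ is invertible on $\mathbf H_0(\operatorname{curl},\Omega)$, and its lifting $\mathcal E^\sharp$ has norm at most $Cm^{3/2}$. Eliminating the fields inside the balls $O$ reduces $a$ and $a^\sharp$ to the same form. The medium is therefore nonresonant, and

$$|\langle(S-\hat S)\zeta,\eta\rangle|=|(a^\sharp-\hat a)(\mathcal E^\sharp\zeta,\hat{\mathcal E}\eta)|\le Cm^{-9/2}\|\zeta\|\|\eta\|.\qquad\square$$

## 4. The preconditioned operator

In this section, $A$ belongs to the medium of Proposition 3.1. We use the unknowns of (5), which changes norms only by fixed factors.

Set $\mathsf T_*:=-\mathsf M_*^{-1}\mathsf W_*$. In channels 1 and 2 of pair $j$, the block of $\mathsf T_*^{-1}$ is

$$\begin{pmatrix}\xi_j&-\beta_j\\\beta_j&\xi_j\end{pmatrix}.$$

This is where the opposite signs in $\mathsf W_*$ matter. It follows that $\mathsf T_*$ is normal. In these channels it has the eigenvalues $1/w_j$ and $1/\overline{w_j}$, with eigenvectors $(1,-i)$ and $(1,i)$. In channel 3 it has the eigenvalue $-2/(1-\xi_j)$.

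Let $\mathsf P_j$ be the orthogonal projection onto the eigenspace of $\mathsf T_*$ for $1/w_j$. Let $\pi_j$ be the spectral projection of $\mathsf a(0)+t(z_j)\mathsf e$ for $z_j$. Define

$$\Sigma^+:=\mathsf W^{-1}\Sigma',\qquad\Pi:=\Sigma\Sigma^+,\qquad\tilde Q_j:=\pi_j\otimes\Sigma\mathsf P_j\Sigma^+ .$$

Then $\Sigma^+\Sigma=I$ and $\|\Sigma^+\|+\|\Pi\|\le C_0$.

**Lemma 4.1.** *We have $\|A\|+\|A^{-1}\|\le C$. The circles $|z-z_j|=N/m$ lie in the resolvent set of $A$. The corresponding Riesz projections $Q_j$ are nonzero and satisfy*

$$\|Q_j-\tilde Q_j\|\le Cm^{-1},\qquad\|(A-z_j)Q_j\|\le Cm^{-2},\qquad\sum_j\|Q_jx\|^2\le C\|x\|^2\quad\forall x\in\mathbf Y^2 .$$

*Proof.* Lemma 3.2 and Proposition 3.1 give $T=\Sigma\mathsf T_*\Sigma^++O(m^{-2})$. The eigenvalues of $I+\mathsf T_*$ have modulus at least $3/5$. Thus $I+\Sigma\mathsf T_*\Sigma^+$ has the uniformly bounded inverse $\Sigma(I+\mathsf T_*)^{-1}\Sigma^++I-\Pi$. The first claim now follows from (4).

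Since $\|K\Pi\|+\|\Pi K\|\le Cm^{-5/2}$, formula (5) gives $\|A-\tilde A\|\le Cm^{-2}$, where

$$\tilde A:=\mathsf a(0)\otimes\Pi+\mu_0^{-1}\mathsf e\otimes\Sigma\mathsf T_*\Sigma^++(I-\Pi)\,\mathsf a(K)\,(I-\Pi).$$

The operator $\tilde A$ commutes with $\Pi$, acting componentwise. On the kernel of $\Pi$, its norm is at most $C_0$. On the range, it is similar, through $\Sigma$ and a unitary matrix, to the direct sum of the matrices $\mathsf a(0)+\mu_0^{-1}\lambda\,\mathsf e$, where $\lambda$ runs over the eigenvalues of $\mathsf T_*$.

For large $N$, the spectrum of $\tilde A$ in $\{|z|\ge N/2\}$ therefore consists of the semisimple eigenvalues $z_j$, with spectral projections $\tilde Q_j$. On the stated circles,

$$\|(z-\tilde A)^{-1}\|\le Cm,\qquad\|(z-A)^{-1}-(z-\tilde A)^{-1}\|\le C . \tag{9}$$

Integrating the difference of resolvents against $1$ and against $z-z_j$ proves the first two estimates. The third holds for $\tilde Q_j$ because the $\mathsf P_j$ are mutually orthogonal, and it passes to $Q_j$ by the first. $\square$

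For a polynomial $p(z)=\sum_{k<m}p_kz^k$, define

$$|p|^2:=\sum_k|p_k|^2N^{2k}=\frac1m\sum_j|p(z_j)|^2 .$$

Given $\delta\le Cm^{-2}$, put $R_j(p):=\sum_{s\ge1}|p^{(s)}(z_j)|\,\delta^s/s!$. Since $|p^{(s)}|\le(m/N)^s|p|$, Minkowski's inequality gives

$$\Big(\frac1m\sum_jR_j(p)^2\Big)^{1/2}\le(e^{m\delta/N}-1)|p|\le\frac Cm|p| . \tag{10}$$

**Lemma 4.2.** *For every $b\in\mathbf Y^2$ and every polynomial $p$ of degree less than $m$,*

$$\|p(A)b\|\ge c\sqrt m\,|p|\min_j\|Q_jb\| .$$

*Proof.* Take $\delta:=\max_j\|(A-z_j)Q_j\|$. Taylor expansion at $z_j$ gives $\|Q_jp(A)b\|\ge(|p(z_j)|-R_j(p))\|Q_jb\|$. Take the Euclidean norm of the positive parts over $j$, and use (10) and the last estimate of Lemma 4.1. $\square$

It remains to show that incident fields excite every $Q_j$.

**Lemma 4.3.**

(i) *There is an incident field, radiated by $2m$ dipoles outside $\overline\Omega$, for which $\min_j\|Q_jb\|\ge cm^{-1/2}\|b\|>0$.*

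(ii) *Let $E^{\rm inc}$ be a fixed vacuum solution near $\overline\Omega$ that does not vanish identically in $\Omega$. The origin can be chosen so that, for all sufficiently large $N$, we have $\min_j\|Q_jb\|\ge cm^{-3}$.*

*Proof.* (i) Let $\mathsf c$ equal $(1,-i)$ in channel 1 of every pair and zero elsewhere. Take $E^{\rm inc}:=\sum\mathsf c_fU_f^*$. By (7) and Lemma 3.2,

$$b=\mathsf a(0)e_1\otimes\Sigma\mathsf c+O(m^{-2}),\qquad\|b\|\le C\sqrt m .$$

We have $|\mathsf P_j\mathsf c|=\sqrt2$. Also $|\pi_j\mathsf a(0)e_1|\ge c$, since the upper left entry of $\mathsf a(0)$ is nonzero. Hence $\|\tilde Q_jb\|\ge c$, whereas $\|(Q_j-\tilde Q_j)b\|\le Cm^{-1/2}$.

(ii) Let $\tau_0:=\gamma E^{\rm inc}$, which is nonzero by Assumption 1. The first component of $b$ is

$$b_1=\mu_0^{-1}V(S_0+\kappa^2V)\tau_0=\mu_0^{-1}\big(\tfrac34\tau_0-K(I+K)\tau_0\big).$$

Suppose that $b_1=0$. Then (6) for $B_0$ and $(\tau_0,0)$ shows that $\mathrm{SL}\,\tau_0$ has zero far field. Rellich's lemma gives $V\tau_0=0$, a contradiction. Thus $u:=\mathcal E_0b_1$ is nonzero.

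By Lemma 3.1, $u$ and $\operatorname{curl}u$ are continuous up to the interior of each face. If both tangential parts vanished on a disc in a face, the extension of $u$ by zero across the disc would be a vacuum solution. Analyticity would then give $u=0$. We choose the origin at a point where one of the two tangential parts is nonzero.

For $|z|\ge N/2$, let $y(z):=(z-A_0)^{-1}b$, so that $\|y(z)\|\le C_0/N$. Lemma 3.1 and the smoothness of $E^{\rm inc}$ give $|\langle g_f,b\rangle|\le C_0m^{-3}$ componentwise. Testing $(z-\mathsf a(K))y=b$ with $g_f$ and using Lemma 3.1 again, we obtain

$$|\langle g_f,y(z)\rangle|\le\frac{C_0}{N}m^{-3},\qquad|z\langle g_f,y_1(z)\rangle-f(u)|\le\frac{C_0}Nm^{-3}. \tag{11}$$

With $D:=A-A_0$, Proposition 3.1 now yields $\|Dy(z)\|\le Cm^{-5/2}$ and

$$Dy(z)=\mu_0^{-1}e_1\otimes\Sigma\,\mathsf T_*\mathsf W_*^{-1}\Sigma'y_1(z)+O(m^{-9/2}).$$

The resolvent identity and (9) give

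$$Q_jb=\frac1{2\pi i}\oint_{|z-z_j|=N/m}(z-A)^{-1}Dy(z)\,dz=\tilde Q_jDy(z_j)+O(m^{-7/2}).$$

It therefore suffices to show that $|\mathsf P_j\mathsf W_*^{-1}\Sigma'y_1(z_j)|\ge cm^{-3}$.

As $m\to\infty$, all centers tend to the origin. In each channel, the two numbers $m^3f(u)$ thus converge, uniformly over the pairs, to a vector $(v_1,v_2)$ independent of $N$. By the choice of origin, this vector is nonzero in channel 1 or in channel 2. In that channel, the range of $\mathsf P_j$ contains $(1,-i)$ in pair $j$ and $(1,i)$ in pair $m+1-j$. By (11), the corresponding components of $\sqrt2\,m^3z_j\mathsf W_*^{-1}\Sigma'y_1(z_j)$ are $v_1-iv_2$ and $v_1+iv_2$, up to errors of size $C_0/N+o(1)$. These two numbers do not both vanish, which proves the claim for large $N$. $\square$

## 5. Stagnation of GMRES

### 5.1. Passage to the discrete system

Convergence of Krylov vectors under refinement was used for Calderón preconditioners in [17]. We also need the contribution of the medium to converge in norm, so that the discrete stability constants do not depend on the contrast. The local compactness argument below is in the spirit of [18].

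**Lemma 5.1.** *Consider a fixed nonresonant medium that equals vacuum near $\Gamma$. Then $A-A_0$ is compact, and the following hold as $h\to0$.*

(i) *For a fixed incident field, $b_h\to b$. If $x_h\in\mathbf Y_h^2$ and $x_h\to x$, then $A_hx_h\to Ax$.*

(ii) *The norm of $(A_h-A_{0,h})-(A-A_0)$ as a map $\mathbf Y_h^2\to\mathbf Y^2$ tends to zero.*

*Proof.* The discrete lifting problem is uniformly stable for small $h$, and $\mathcal E_h$ is uniformly bounded [1, Lem. 3.2], [16, Thm. 5.7]. By the usual Galerkin argument, $\mathcal E_h\zeta_h\to\mathcal E\zeta$ strongly, or weakly, if $\zeta_h\to\zeta$ in the same sense. Together with the strong convergence of $\pi_h^YV\pi_h^Z$, this proves (i).

The form of $S-S_0$ and its discrete counterpart are

$$(a-a_0)(\mathcal E\zeta,\mathcal E_0\eta)\qquad\text{and}\qquad(a-a_0)(\mathcal E_h\zeta_h,\mathcal E_{0,h}\eta_h).$$

Both are integrals over a compact subset of $\Omega$. The first is compact by interior regularity of $\mathcal E_0\eta$. We claim that $\eta_h\rightharpoonup\eta$ implies $\mathcal E_{0,h}\eta_h\to\mathcal E_0\eta$ in $\mathbf H_{\rm loc}(\operatorname{curl},\Omega)$. By passing to weakly convergent subsequences, the claim shows that the two forms differ by $o(1)$ in norm on $\mathbf Y_h\times\mathbf Y_h$. Since strong convergence is uniform on compact sets, (ii) then follows.

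To prove the claim, subtract a strongly convergent sequence and assume $\eta=0$. Then $v_h:=\mathcal E_{0,h}\eta_h\rightharpoonup0$. Let $0\le\chi\in C_c^\infty(\Omega)$, and let $v_h'$ be the Nédélec interpolant of $\chi v_h$. On each tetrahedron, $v_h$ is affine and $|\nabla v_h|\le C|\operatorname{curl}v_h|$. Hence $v_h'-\chi v_h\to0$ in $\mathbf H(\operatorname{curl},\Omega)$.

Take the discrete Helmholtz decomposition $v_h'=u_h+\nabla\varphi_h$ with zero boundary values. Discrete compactness [16, Sect. 4] gives $u_h\to0$ in $L^2$. The lifting equation gives $\int v_h\cdot\nabla\bar\varphi_h=0$. Therefore

$$\int\chi|v_h|^2=\int v_h\cdot\bar u_h+o(1)\to0 .$$

Since $\chi$ is arbitrary, $v_h\to0$ in $L^2_{\rm loc}$. The equation $a_0(v_h,\overline{v_h'})=0$ now yields $\int\chi|\operatorname{curl}v_h|^2\to0$. $\square$

### 5.2. Lower bounds

Write $\mathcal K_k:=\operatorname{span}\{b_h,A_hb_h,\dots,A_h^{k-1}b_h\}$ and $x_h:=A_h^{-1}b_h$. We can now state the main result.

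**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Fix an incident field as in Lemma 4.3(ii), for example a plane wave. There are constants $c,C,N,m_0>0$ with the following property. For every even $m\ge m_0$, there are a nonresonant medium of $2m$ homogeneous balls in vacuum, with $1\le\varepsilon,\mu\le Cm^{12}$, and a number $h_m>0$, such that for all $h<h_m$:*

(i) *$\|A_h\|\le C$ and $\|A_h^{-1}\|\le C$. In particular, the spectral condition number of $\mathbb P\mathbb B_{\rm R}$ is at most $C^2$.*

(ii) *For each $j=1,\dots,m$, the operator $A_h$ has an eigenvalue $\lambda_j$ with $|\lambda_j-Ne^{i\pi(2j-1)/m}|\le Cm^{-2}$.*

(iii) *For every inner product on $\mathbf Y_h^2$, there is a nonzero right-hand side for which the GMRES residual, starting from a zero initial guess, is unchanged during the first $m/2-1$ steps.*

(iv) *For an incident field of $2m$ exterior dipoles that does not depend on $h$, every $x\in\mathcal K_{m-1}$ satisfies $\|x-x_h\|\ge c\|x_h\|$.*

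(v) *For the fixed incident field, every $x\in\mathcal K_{m-1}$ satisfies $\|x-x_h\|\ge cm^{-5/2}\|x_h\|$.*

*Proof.* Choose the origin and $N$ as in Lemma 4.3, with $N\ge4\|A_0\|$ and $N\ge4\|A_{0,h}\|$ for all small $h$. Take the medium of Proposition 3.1. By Lemma 4.1, there is $\delta=Cm^{-2}$ such that each circle $|z-z_j|=\delta$ lies in the resolvent set of $A$ and has Riesz projection $Q_j$. Let $Z$ be the union of these circles and $\{0\}$.

*Parts (i) and (ii).* The operators $(z-A_{0,h})^{-1}$, $z\in Z$, are uniformly bounded. By Lemma 5.1(i) for vacuum, they converge strongly to $(z-A_0)^{-1}$. Lemma 5.1(ii) and compactness then give

$$\sup_{z\in Z}\big\|(z-A_{0,h})^{-1}(z-A_h)-(z-A_0)^{-1}(z-A)\big\|_{\mathbf Y_h^2\to\mathbf Y^2}\to0 .$$

Hence $\|(z-A_h)^{-1}\|\le C\|(z-A)^{-1}\|$ on $Z$ for small $h$. At $z=0$, Lemma 4.1 bounds $A_h^{-1}$. The bound on $A_h$ follows from Lemma 5.1(ii). By stability and Lemma 5.1(i), the Riesz projections of $A_h$ for the circles converge strongly to $Q_j\ne0$. Each circle therefore encloses an eigenvalue $\lambda_j$ of $A_h$.

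*Part (iii).* We first find weights $u_j\ge0$ such that

$$\sum_ju_j=1,\qquad\sum_ju_j\lambda_j^k=0\quad(1\le k<m/2). \tag{12}$$

If there are none, separation of convex sets gives a polynomial $q$ of degree less than $m/2$ with $q(0)=0$ and $\operatorname{Re}q(\lambda_j)>0$ for all $j$. The numbers $t_j:=\operatorname{Re}q(z_j)$ then satisfy $t_j\ge-R_j(q)$ and $\sum t_j=0$. By (10), $\frac1m\sum|t_j|\le C|q|/m$. Since $\max|t_j|\le\sqrt m\,|q|$, we obtain

$$\tfrac12|q|^2=\frac1m\sum_jt_j^2\le Cm^{-1/2}|q|^2 .$$

This is impossible for large $m$, so (12) can be satisfied.

The next step is a variational factorization argument of the kind used in [19]. Discard the indices with $u_j=0$, and let $v_j$ be eigenvectors for the remaining $\lambda_j$. They are linearly independent. Denote the given inner product and its norm by $(\cdot,\cdot)_*$ and $\|\cdot\|_*$. The function

$$\Big\|\sum_jy_jv_j\Big\|_*^2-\sum_ju_j\log|y_j|^2$$

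attains its minimum over nonzero complex numbers $y_j$. At a minimizer, $v:=\sum y_jv_j$ satisfies $(y_jv_j,v)_*=u_j$ for each $j$. By (12), $\|v\|_*=1$ and $(A_h^kv,v)_*=0$ for $1\le k<m/2$. Hence GMRES with preconditioned right-hand side $v$ has residual $v$ at each of these steps.

*Parts (iv) and (v).* By Lemma 5.1(i), $A_h^kb_h\to A^kb$ for each $k<m$. Thus $\|p(A_h)b_h-p(A)b\|\le o(1)|p|$, uniformly over polynomials of degree less than $m$. If $p(0)=1$, then $|p|\ge1$. For small $h$, Lemmas 4.2 and 4.3 therefore give

$$\|p(A_h)b_h\|\ge c\|b_h\|\qquad\text{and}\qquad\|p(A_h)b_h\|\ge cm^{-5/2}\|b_h\|$$

in the two cases. Every $x\in\mathcal K_{m-1}$ has a residual of this form, and part (i) converts the residual bounds into error bounds. $\square$

**Remark 5.1.** Parts (iv) and (v) concern the whole Krylov space. With a zero initial guess, they apply to GMRES in any inner product, with left or right preconditioning, and with or without restarts. Part (iii) includes the Euclidean inner product. It also holds for right preconditioning, since $\mathbb B_{\rm R}\mathbb P$ is similar to $\mathbb P\mathbb B_{\rm R}$.

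**Remark 5.2.** The medium depends on $m$, so Theorem 5.1 is compatible with mesh-independent convergence for each fixed medium. It shows that any such estimate for this coupling must involve more than the continuity and inf-sup constants of the reformulated problem, as the estimates of [8, 9] do.

### 5.3. A definite preconditioner

Let $\mathbb P_{i\kappa}$ be defined as $\mathbb P$, with $\kappa$ replaced by $i\kappa$ in the single layer operator. Such preconditioners are standard for the electric field integral equation; see [9]. The following comparison rests on the known principle that a numerical range in a half-plane and a bounded inverse give linear convergence [21]. We include a short direct proof.

**Theorem 5.2.** *Let Assumption 2 hold. Consider any medium as in Section 1 and any small $h$ for which $\mathbb B_{\rm R}$ is defined and invertible. Let $\varkappa$ be the ratio of its continuity and inf-sup constants on $\mathbf Y_h^2$. Then $\mathbb H:=-\mathbb P_{i\kappa}^{-1}$ is positive definite, and its norm is uniformly equivalent to that of $\mathbf Y^2$. GMRES for $\mathbb P_{i\kappa}\mathbb B_{\rm R}$ in the inner product of $\mathbb H$ at least halves the residual every $\lceil C\varkappa\rceil$ steps, where $C$ is independent of the medium and of $h$.*

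*Proof.* The form $-\langle V_{i\kappa}\zeta,\bar\eta\rangle$ is Hermitian and coercive on $\mathbf Y$ [20]. Together with the stability of the pairing, this proves the claims on $\mathbb H$.

Work in the inner product of $\mathbb H$, and put $J:=i\,\mathbb H^{-1}\mathbb B_{\rm R}/\|\mathbb H^{-1}\mathbb B_{\rm R}\|$. Then $\|J\|=1$ and $\|J^{-1}\|\le C\varkappa$. The discrete Steklov–Poincaré matrix is real and symmetric, so (6) also holds for $\mathbb B_{\rm R}$. Thus $J$ is accretive, and $\|e^{-tJ}\|\le1$ for $t\ge0$.

Take $t:=8\|J^{-1}\|$. The entire function $\psi(z):=(1-e^{-tz})/(tz)$ satisfies $\psi(0)=1$ and $\|\psi(J)\|\le\frac14$. Its Taylor polynomial $p$ of degree $k:=\lceil2et\rceil$ satisfies

$$\|p(J)-\psi(J)\|\le\sum_{s>k}(et/s)^s\le2^{-k}\le\tfrac14 .$$

Hence $p(0)=1$ and $\|p(J)\|\le\frac12$. $\square$

For the media of Theorem 5.1, part (i) and Assumption 2 bound $\varkappa$ independently of $m$. The convergence rate in Theorem 5.2 is therefore uniform over all of them.

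## 6. Conclusions

We have shown that the condition number bound of [1] cannot be turned into a GMRES estimate that depends only on the domain, the frequency and the stability constants. Under Assumptions 1 and 2, these constants can stay bounded while the iteration count grows at least linearly in the number of inclusions, and at least like the power $1/12$ of the contrast. For the same media, an imaginary wave number in the preconditioner gives a uniform rate for weighted GMRES.

The exponents $12$ and $5/2$ were not optimized, and we did not estimate the mesh threshold $h_m$. Determining the largest possible growth of the iteration count with the contrast, at bounded stability constants, is a natural next question.
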